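# On the exact relation between Clarke-Rockafellar and Greenberg-Pierskalla differentials for lower semicontinuous and quasiconcave functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a real valued, lower semicontinuous, and quasiconcave function on an open convex subset of a topological vector space. At every $x$ that is not a global maximizer, we compute $\partial_{CR}g(x)$ exactly from the Greenberg-Pierskalla differentials near $x$ and the Dini derivatives of $g$ along one fixed direction. The formula needs no qualification condition. It gives necessary and sufficient conditions for the normalized Greenberg-Pierskalla differential to equal the normalized Clarke-Rockafellar differential, or its closure. We then ask whether a strictly increasing transformation of $g$ can enforce the equality at all points other than local maximizers. A single discontinuous transformation does so for all such $g$. A continuous one, depending on $g$, exists if the space has a dense subset of cardinality less than the continuum. This bound is sharp.

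## 1 Introduction

A quasiconcave function has two natural differentials. That of Greenberg and Pierskalla [13] depends only on the upper contour sets. That of Clarke [9] and Rockafellar [17] also records how fast the function grows. Cerreia-Vioglio, Maccheroni, and Marinacci [6, Theorem 1] proved that the two agree after normalization,

$$\partial^N_{GP}g(x)=\operatorname{cl}\left(\partial^N_{CR}g(x)\right),\tag{1}$$

when $g$ is monotone, continuous, and quasiconcave on an M-space and $\partial_{CR}g(x)$ is nonempty and does not contain $0$. The last hypothesis cannot simply be dropped (Example 1), but it is not necessary either (Example 2).

This paper determines the relation between the two differentials without such a hypothesis. We assume that $g$ is lower semicontinuous and quasiconcave on an open convex subset of a topological vector space, and that $x$ is not a global maximizer. Theorem 1 states that

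$$\partial_{CR}g(x)=\left\{\xi/c:\ \xi\in\partial^N_{GP}g(x),\ c\in(0,\infty],\ \underline c(\xi)\le c\le\overline c(\xi)\right\}.$$

Here $\underline c$ and $\overline c$ are a convex and a concave envelope of the limiting reciprocal slopes of $g$ along one direction. Theorem 2 deduces a necessary and sufficient condition for (1): the set $\partial_{CR}g(x)$ must be nonempty, and each extreme point of $\partial^N_{GP}g(x)$ must be a limit of elements of that set whose upper limiting slope is positive. It also characterizes equality without the closure.

The question matters in decision theory. The priors relevant to an agent are described by Greenberg-Pierskalla differentials in [7] and by Clarke-Rockafellar differentials in [12], and (1) reconciles these descriptions act by act. Since utility is ordinal, one may hope that failures of (1) away from local maximizers are due only to the utility scale. Theorem 3 confirms this if lower semicontinuous representations are allowed: one pure jump scale serves for every $g$ as above. Theorem 4 shows that a continuous scale suffices in spaces of density less than the continuum. On the infinite dimensional spaces $B_0(S,\Sigma)$, $B(S,\Sigma)$, and $L^\infty$, with $\Sigma$ a σ-algebra, it gives a monotone, continuous, and convex preference for which every continuous representation violates (1) somewhere.

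The closest earlier results are the following.

1. In [8], the authors of [6] and Montrucchio extend their analysis to continuous quasiconcave functions on open convex subsets of normed spaces, so the removal of monotonicity is theirs. Inclusions between the two differentials appear in Penot [15, Proposition 16] and in Daniilidis, Hadjisavvas, and Martinez-Legaz [10, Proposition 7 and Corollary 12]. Rockafellar [16] estimates normals to level sets when $0$ is not a subgradient.

2. Cabot and Thibault [4] and Caro, Correa, and Hantoute [5] avoid qualification conditions by recovering normals to sublevel sets from subgradients at nearby points. Theorem 1 runs in the opposite direction and identifies the subgradients at the point itself.

3. Clarke's gradient formula [9] and its extension in [11] compute the subdifferential in finite dimension from nearby gradients. Theorem 1 replaces a gradient by a supporting functional and a one dimensional slope, and so uses no differentiability theorem.

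4. The idea that oscillating slopes make Clarke differentials as large as possible is familiar from Borwein and Wang [3]. It lies behind the positive parts of Theorems 3 and 4.

## 2 Mathematical preliminaries

### 2.1 Basic notions

Throughout, $X$ is a real Hausdorff topological vector space, $X^*$ is its dual with the weak* topology, and $O\subseteq X$ is nonempty, open, and convex. We use the separation, Banach-Alaoglu, Krein-Milman, and Milman theorems [19, Theorems 3.4, 3.15, 3.23, and 3.25]. The last says that if $E$ and $\overline{\mathrm{co}}\,E$ are compact subsets of a locally convex space, then $E$ contains the extreme points of $\overline{\mathrm{co}}\,E$.

We write $\operatorname{cone}C=\{r\zeta:r>0,\ \zeta\in C\}$ and denote by $\mathfrak c$ the cardinality of $\mathbb R$. Our conventions are $1/0=\infty$, $1/\infty=0$, $\xi/\infty=0$, and $\inf\emptyset=\infty$. For a finite Borel measure $\mu$ on $\mathbb R$, we set $\varphi_\mu(s)=\mu((-\infty,s))$.

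The four lemmas of this section are variants of standard facts and are proved in the Appendix. For the first, compare [1, Chapter I].

**Lemma 1** *Let $K\subseteq X^*$ be convex and compact, and let $e\in X$ satisfy $\langle\eta,e\rangle=1$ for all $\eta\in K$. If $f:K\to\mathbb R$ is bounded and lower semicontinuous and $\xi$ is an extreme point of $K$, then*

$$f(\xi)=\sup\{\langle\xi,v\rangle:v\in X\text{ and }\langle\eta,v\rangle\le f(\eta)\ \ \forall\eta\in K\}.$$

**Lemma 2** *Let $h:[0,1]\to\mathbb R$ be quasiconcave and let $\mu$ be a finite Borel measure concentrated on a Borel set $E\subseteq\mathbb R$. If $E$ is countable or $h^{-1}(E)$ is Lebesgue null, then $(\varphi_\mu\circ h)'=0$ almost everywhere.*

### 2.2 Quasiconcave duality

Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave. For $y\in O$, define the open convex sets

$$P(y)=\{z\in O:g(z)>g(y)\},\qquad T(y)=\bigcup_{t>0}t\,(P(y)-y).$$

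Note that $0\notin T(y)$. The *Greenberg-Pierskalla differential* is

$$\partial_{GP}g(y)=\{\xi\in X^*:\langle\xi,z-y\rangle>0\ \ \forall z\in P(y)\}.$$

We call $e\in X$ a *unit at $x$* if $e\in T(x)$. A unit exists exactly when $x$ is not a global maximizer. Given a unit $e$, we normalize a set $C\subseteq X^*$ by

$$C^N=\{\zeta/\langle\zeta,e\rangle:\zeta\in C,\ \langle\zeta,e\rangle>0\}.$$

This defines $\partial^N_{GP}$ and, below, $\partial^N_{CR}$. Remark 1 shows that it agrees with the normalization in [6]. We abbreviate

$$K(y)=\partial^N_{GP}g(y),\qquad K=K(x).$$

Multiplying $e$ by $\theta>0$ divides normalized differentials by $\theta$ and multiplies the slopes defined below by $\theta$. This affects none of our results, so we assume that $x+e\in P(x)$.

Fix $\beta$ with $g(x)<\beta<g(x+e)$. Choose an open balanced neighborhood $V_0$ of $0$ such that $x+V_0+V_0\subseteq O$ and $x+e+V_0+V_0+V_0\subseteq\{g>\beta\}$. Quasiconcavity gives

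$$g(z+t(e+w))\ge\min\{g(z),\beta\}\qquad\forall z\in x+V_0+V_0,\ \forall w\in V_0,\ \forall t\in[0,1].\tag{2}$$

We write $y\to_gx$ if $y\to x$ and $g(y)\to g(x)$, allowing $y=x$. By lower semicontinuity, this convergence is described by the *$g$-neighborhoods*

$$U(W,\delta)=\{y\in W:g(y)<g(x)+\delta\},$$

where $W\subseteq O$ is an open neighborhood of $x$ and $\delta>0$. We consider only those contained in $U_0=\{y\in x+V_0:g(y)<\beta\}$. The next lemma contains the usual closedness of the normal operator (compare [2]).

**Lemma 3** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, and let $e$ be a unit at $x$.*

1. *For each $y\in U_0$, the set $K(y)$ is nonempty, convex, and compact, and*
$$T(y)=\{u\in X:\langle\eta,u\rangle>0\ \ \forall\eta\in K(y)\}.$$
2. *If $y_i\to_gx$ and $\eta_i\in K(y_i)$, then a subnet of $(\eta_i)$ converges to an element of $K$.*

### 2.3 Nonsmooth differentials

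The upper Dini, Clarke, and Clarke-Rockafellar derivatives of a lower semicontinuous $g$ are

$$Dg(y;v)=\limsup_{t\downarrow0}\frac{g(y+tv)-g(y)}t,\qquad g^\circ(x;v)=\limsup_{y\to_gx,\ t\downarrow0}\frac{g(y+tv)-g(y)}t,$$

$$g^\uparrow(x;v)=\sup_V\ \limsup_{y\to_gx,\ t\downarrow0}\ \inf_{v'\in V}\frac{g(y+tv')-g(y)}t.$$

Here $V$ ranges over the neighborhoods of $v$, and $g=\infty$ outside $O$. Following [17], the *Clarke-Rockafellar differential* is

$$\partial_{CR}g(x)=\{\zeta\in X^*:\langle\zeta,v\rangle\le g^\uparrow(x;v)\ \ \forall v\in X\}.$$

For continuous $g$, this is the definition used in [6]. Points 1 and 3 below belong to Rockafellar's theory of directionally Lipschitzian functions [17]. Point 2 is Dini's classical argument (see [14] for related formulas).

**Lemma 4** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, and let $e$ be a unit at $x$.*

1. $\partial_{CR}g(x)=\{\zeta\in X^*:\langle\zeta,v\rangle\le g^\circ(x;v)\ \ \forall v\in X\}$.
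2. $g^\circ(x;v)\le\limsup_{y\to_gx}Dg(y;v)$ *for all $v\in X$.*
3. *If $g^\circ(x;v)\le\gamma$ and $g^\circ(x;w)\le\gamma'$ with $\gamma,\gamma'\in\mathbb R$, then $g^\circ(x;v+w)\le\gamma+\gamma'$.*

For $y\in U_0$, the *slopes* of $g$ along $e$ are

$$d^+(y)=Dg(y;e),\qquad d^-(y)=-Dg(y;-e).$$

Both lie in $[0,\infty]$, the first by (2) and the second because $-e\notin T(y)$. Now $Dg(y;ae)$ equals $a\,d^+(y)$, $0$, or $a\,d^-(y)$ according as $a$ is positive, zero, or negative. Hence it is nondecreasing in $a$.

## 3 Results

Fix a unit $e$ at $x$. The *limiting slopes* of $\xi\in K$ are

$$\lambda^+(\xi)=\limsup_{\substack{y\to_gx,\ \eta\to\xi\\ \eta\in K(y)}}d^+(y),\qquad\lambda^-(\xi)=\liminf_{\substack{y\to_gx,\ \eta\to\xi\\ \eta\in K(y)}}d^-(y),$$

where the pair $(y,\eta)=(x,\xi)$ is allowed. By construction, $\lambda^+$ is upper semicontinuous and $\lambda^-$ is lower semicontinuous on $K$. Set

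$$A^+=\{v\in X:\langle\eta,v\rangle\le1/\lambda^+(\eta)\ \ \forall\eta\in K\},\qquad\underline c(\xi)=\sup_{v\in A^+}\langle\xi,v\rangle,$$

$$A^-=\{w\in X:\langle\eta,w\rangle\ge1/\lambda^-(\eta)\ \ \forall\eta\in K\},\qquad\overline c(\xi)=\inf_{w\in A^-}\langle\xi,w\rangle.$$

Thus $\underline c$ is convex with $0\le\underline c\le1/\lambda^+$, and $\overline c$ is concave with $\overline c\ge1/\lambda^-\ge0$. Moreover, $\overline c$ is either finite everywhere or identically $\infty$.

We first compare growth in an arbitrary direction with growth along $e$.

**Lemma 5** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, let $e$ be a unit at $x$, and let $v\in X$.*

1. *If $g^\circ(x;v)<\gamma<\infty$, there is a $g$-neighborhood $U$ such that $Dg(y;\langle\eta,v\rangle e)\le\gamma$ for all $y\in U$ and $\eta\in K(y)$.*
2. *If $y\in U_0$ and $a>\max_{\eta\in K(y)}\langle\eta,v\rangle$, then $Dg(y;v)\le Dg(y;ae)$.*

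**Proof.** 1. Choose $U=U(W,\delta)$ and $\tau>0$ such that $g(z+tv)\le g(z)+\gamma t$ for $z\in U$ and $t\in(0,\tau]$. Let $y\in U$, $\eta\in K(y)$, and $a=\langle\eta,v\rangle$. For small $t>0$, the point $z=y+t(ae-v)$ lies in $W$. Since $\langle\eta,z-y\rangle=0$, we have $g(z)\le g(y)$, and so $z\in U$. Therefore

$$g(y+tae)=g(z+tv)\le g(y)+\gamma t.$$

2. By Lemma 3, $ae-v\in T(y)$. Hence $z=y+s(ae-v)\in P(y)$ for some $s>0$. For small $t>0$, put $t'=ts/(t+s)$. Then

$$y+t'ae=\frac s{t+s}(y+tv)+\frac t{t+s}z,$$

and quasiconcavity yields

$$\frac{g(y+t'ae)-g(y)}{t'}\ge\min\left\{\frac{g(y+tv)-g(y)}{t'},\ \frac{g(z)-g(y)}{t'}\right\}.$$

As $t\downarrow0$, the last quotient tends to $\infty$ and $t'/t\to1$. Taking upper limits gives the claim. ■

For $\xi\in K$, let $\psi(\xi,a)$ be $a\lambda^+(\xi)$, $0$, or $a\lambda^-(\xi)$ according as $a$ is positive, zero, or negative. Equivalently,

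$$\psi(\xi,a)=\limsup_{\substack{y\to_gx,\ \eta\to\xi\\ \eta\in K(y)}}Dg(y;ae).\tag{3}$$

Define the positively homogeneous function $\Psi(v)=\sup_{\xi\in K}\psi(\xi,\langle\xi,v\rangle)$.

**Proposition 1** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave. If $e$ is a unit at $x$, then for all $v\in X$ and $\varepsilon>0$*

$$\Psi(v-\varepsilon e)\le g^\circ(x;v)\quad\text{and}\quad g^\circ(x;v-\varepsilon e)\le\Psi(v).\tag{4}$$

*Consequently,*

$$\partial_{CR}g(x)=\{\zeta\in X^*:\langle\zeta,v\rangle\le\Psi(v)\ \ \forall v\in X\}.\tag{5}$$

**Proof.** For the first inequality, we may assume that $g^\circ(x;v)<\infty$. Take a real $\gamma>g^\circ(x;v)$, let $\xi\in K$, and put $a=\langle\xi,v\rangle-\varepsilon$. As $y\to_gx$ and $\eta\to\xi$ with $\eta\in K(y)$, eventually $a<\langle\eta,v\rangle$. By point 1 of Lemma 5, eventually

$$Dg(y;ae)\le Dg(y;\langle\eta,v\rangle e)\le\gamma.$$

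By (3), $\psi(\xi,a)\le\gamma$. Since $\xi$ and $\gamma$ were arbitrary, the first inequality follows.

For the second, point 2 of Lemma 4 gives a net $y_i\to_gx$ in $U_0$ with

$$\lim_iDg(y_i;v-\varepsilon e)\ge g^\circ(x;v-\varepsilon e).$$

Let $\eta_i$ maximize $\langle\cdot,v\rangle$ over $K(y_i)$. By Lemma 3, we may assume that $\eta_i\to\xi\in K$. Put $a=\langle\xi,v\rangle$. Eventually $a>\langle\eta_i,v\rangle-\varepsilon=\max_{K(y_i)}\langle\cdot,v-\varepsilon e\rangle$. Point 2 of Lemma 5 and (3) give

$$g^\circ(x;v-\varepsilon e)\le\limsup_iDg(y_i;ae)\le\psi(\xi,a)\le\Psi(v).$$

Letting $\varepsilon\downarrow0$ in (4), we see that $\Psi$ and $g^\circ(x;\cdot)$ dominate the same linear functionals. Point 1 of Lemma 4 now yields (5). ■

**Theorem 1** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave. If $e$ is a unit at $x$, then $\underline c\le\overline c$ and*

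$$\partial_{CR}g(x)=\left\{\xi/c:\ \xi\in\partial^N_{GP}g(x),\ c\in(0,\infty],\ \underline c(\xi)\le c\le\overline c(\xi)\right\}.\tag{6}$$

*Moreover, the conditions $0\in\partial_{CR}g(x)$, $\inf_K\lambda^-=0$, and $\overline c\equiv\infty$ are equivalent.*

**Proof.** The definitions give, for all $v,w\in X$ and $\varepsilon>0$,

$$\Psi(v)\le1\iff v\in A^+,\tag{7}$$

$$\Psi(-w)\le-1\ \Longrightarrow\ w\in A^-\ \Longrightarrow\ \Psi(-w-\varepsilon e)\le-1.\tag{8}$$

*Step 1: $\underline c\le\overline c$.* Let $v\in A^+$, $w\in A^-$, and $\varepsilon\in(0,1)$. By (4), (7), and (8),

$$g^\circ(x;(1-\varepsilon)v-\varepsilon e)\le1-\varepsilon,\qquad g^\circ(x;-w-2\varepsilon e)\le-1.$$

By point 3 of Lemma 4 and (4),

$$\Psi((1-\varepsilon)v-w-4\varepsilon e)\le-\varepsilon<0.$$

Since $\psi(\xi,a)\ge0$ for $a\ge0$, it follows that $\langle\xi,(1-\varepsilon)v-w\rangle<4\varepsilon$ for every $\xi\in K$. Letting $\varepsilon\downarrow0$ gives $\langle\xi,v\rangle\le\langle\xi,w\rangle$, as required.

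*Step 2: the zero functional.* Suppose that $\inf_K\lambda^->0$. Then $\Psi(-e)=-\inf_K\lambda^-<0$, so $0\notin\partial_{CR}g(x)$. Also, a large multiple of $e$ lies in $A^-$, so $\overline c$ is finite.

Suppose instead that $\inf_K\lambda^-=0$. Each $\langle\cdot,v\rangle$ is bounded on $K$, so $A^-=\emptyset$ and $\overline c\equiv\infty$. Furthermore, $\psi(\xi,a)\ge-|a|\lambda^-(\xi)$ whenever $\lambda^-(\xi)$ is finite. Hence $\Psi\ge0$ and $0\in\partial_{CR}g(x)$.

This proves the last assertion. It also shows that $0$ belongs to both sides of (6) or to neither.

*Step 3: nonzero functionals.* Let $0\ne\zeta\in\partial_{CR}g(x)$. For $u\in T(x)$ we have $\Psi(-u)\le0$, and hence $\langle\zeta,u\rangle\ge0$. As $T(x)$ is open, $\zeta$ is strictly positive on it. Thus $\zeta=\xi/c$ with $\xi\in K$ and $c\in(0,\infty)$.

Now consider any $\zeta=\xi/c$ of this form. It is dominated by $\Psi$ if and only if, for all $v\in X$,

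$$\Psi(v)\le1\Rightarrow\langle\zeta,v\rangle\le1\qquad\text{and}\qquad\Psi(v)\le-1\Rightarrow\langle\zeta,v\rangle\le-1.$$

Necessity is clear. For sufficiency, if $\Psi(v)<\langle\zeta,v\rangle$, choose a real $s\ne0$ strictly between the two. Then $v/|s|$ violates one of the implications.

By (7), the first implication is equivalent to $\underline c(\xi)\le c$. By (8), the second is equivalent to $c\le\overline c(\xi)$. Formula (6) follows from (5). ■

**Theorem 2** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, and let $e$ be a unit at $x$.*

1. *We have*
$$\partial^N_{CR}g(x)=\{\xi\in K:\underline c(\xi)<\infty\text{ and }\overline c(\xi)>0\}.$$
*In particular, $\partial^N_{GP}g(x)=\partial^N_{CR}g(x)$ if and only if $\underline c<\infty$ and $\overline c>0$ on $K$.*

2. *The set $\partial_{CR}g(x)$ is nonempty if and only if $\lambda^-$ is finite somewhere on $K$. In that case,*
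$$\operatorname{cl}\left(\partial^N_{CR}g(x)\right)=\overline{\mathrm{co}}\,\{\xi\in K:\lambda^+(\xi)>0\}.$$

3. *Conditions (i)–(iii) are equivalent:*

   *(i)* $\partial^N_{GP}g(x)=\operatorname{cl}(\partial^N_{CR}g(x))$;

   *(ii)* $\operatorname{cl}(\partial_{GP}g(x))=\operatorname{cl}(\operatorname{cone}\partial_{CR}g(x))$;

   *(iii) $\lambda^-$ is finite somewhere, and every extreme point of $K$ lies in the closure of $\{\lambda^+>0\}$.*

**Proof.** 1. Since $0\le\underline c\le\overline c$, the interval $[\underline c(\xi),\overline c(\xi)]$ meets $(0,\infty)$ exactly when $\underline c(\xi)<\infty$ and $\overline c(\xi)>0$. Apply (6). This description also shows that $\partial^N_{CR}g(x)$ is convex.

2. If $\lambda^-\equiv\infty$, then $0\in A^-$ and $\overline c\equiv0$, so the set in (6) is empty. Suppose that $\lambda^-(\xi_0)<\infty$. Then $\overline c(\xi_0)>0$ and $\xi_0/\overline c(\xi_0)\in\partial_{CR}g(x)$. We claim that, in this case,

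$$\underline c(\xi)<\infty\ \Longrightarrow\ \xi\in\operatorname{cl}\left(\partial^N_{CR}g(x)\right).\tag{9}$$

If $\overline c\equiv\infty$, this follows from point 1. Otherwise, for $t\in(0,1]$, the point $\xi_t=(1-t)\xi+t\xi_0$ satisfies

$$\underline c(\xi_t)\le\overline c(\xi_t)<\infty,\qquad\overline c(\xi_t)\ge t\,\overline c(\xi_0)>0.$$

So $\xi_t\in\partial^N_{CR}g(x)$, which proves (9).

Let $C=\overline{\mathrm{co}}\{\lambda^+>0\}$. Since $\underline c\le1/\lambda^+$, (9) and convexity give $C\subseteq\operatorname{cl}(\partial^N_{CR}g(x))$.

Conversely, let $\xi\in K\setminus C$. Separating $\xi$ from $C$ and adding a multiple of $e$, we find $v$ with $\langle\xi,v\rangle>0$ and $\langle\cdot,v\rangle\le0$ on $C$. (If $C=\emptyset$, take $v=e$.) Since $1/\lambda^+=\infty$ off $C$, we have $nv\in A^+$ for all $n\in\mathbb N$, whence $\underline c(\xi)=\infty$. By point 1, the closed set $C$ contains $\partial^N_{CR}g(x)$.

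3. As $K\ne\emptyset$, the equivalence of (i) and (iii) follows from point 2 and the theorems of Krein-Milman and Milman. Since $\partial_{GP}g(x)=\operatorname{cone}K$ and $\partial_{CR}g(x)\subseteq\operatorname{cone}K\cup\{0\}$, (i) implies (ii). Under (ii), each $\xi\in K$ is the limit of a net $\zeta_i\in\operatorname{cone}\partial_{CR}g(x)$. Then $\langle\zeta_i,e\rangle\to1$ and $\zeta_i/\langle\zeta_i,e\rangle\to\xi$, which gives (i). ■

**Corollary 1** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, and let $e$ be a unit at $x$. If $\partial_{CR}g(x)$ is nonempty and does not contain $0$, then (i) and (ii) of Theorem 2 hold.*

**Proof.** By Theorem 1, $\underline c\le\overline c<\infty$ on $K$. Apply (9). ■

**Remark 1** Corollary 1 contains Theorems 1 and 2 of [6]. Let $X$ be an M-space with order unit $e$, let $g$ be monotone, and suppose that $0\notin\partial_{CR}g(x)$.

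If $x$ were a local maximizer, $g$ would equal $g(x)$ near $x+se$ for all small $s>0$. This would give $g^\uparrow(x;\cdot)\ge0$, a contradiction. By monotonicity, therefore, $x+se\in P(x)$ for all small $s>0$, and $e$ is a unit at $x$.

For $w\ge0$, we then have $x+se+tw\in P(x)$ for all small $s,t>0$. Letting $s\downarrow0$ shows that every $\xi\in\partial_{GP}g(x)$ is positive. So $\langle\xi,e\rangle=\|\xi\|_*$, and our normalization is that of [6].

At extreme points, the envelopes can be dispensed with.

**Corollary 2** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, let $e$ be a unit at $x$, and let $\xi$ be an extreme point of $K$. For $r>0$,*

$$r\xi\in\partial_{CR}g(x)\iff r\le\lambda^+(\xi)\ \text{ and }\ \left[\,r\ge\lambda^-(\xi)\ \text{ or }\ \inf\nolimits_K\lambda^-=0\,\right].$$

**Proof.** Lemma 1, applied to $\min\{1/\lambda^+,n\}$ for all $n\in\mathbb N$, gives $\underline c(\xi)=1/\lambda^+(\xi)$. If $\inf_K\lambda^->0$, the same lemma applied to $-1/\lambda^-$ gives $\overline c(\xi)=1/\lambda^-(\xi)$. Otherwise $\overline c(\xi)=\infty$. Apply (6). ■

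In the next two examples, $X=\mathbb R^2$, $x=0$, $e=(1,1)$, and $K$ is the unit simplex.

**Example 1** Let $g(y)=\min\{y_1,y_2^3\}$. Where $y_1<y_2^3$, we have $K(y)=\{(1,0)\}$ and $d^+(y)=1$. Elsewhere, $d^+(y)\le3y_2^2$. Hence $\{\lambda^+>0\}=\{(1,0)\}$, while $\lambda^-\le d^-(0)=1$. By Theorem 2, $\partial^N_{CR}g(0)=\{(1,0)\}$, and (1) fails.

**Example 2** Let $g(y)=h(\min\{y_1,y_2\})$, where

$$h(t)=t^3+\int_0^t1_E(s)\,ds,\qquad E=\bigcup_{n\ge1}\left(2^{-n},2^{-n}+4^{-n}\right).$$

Since $h(t)=O(t^2)$ at $0$, the function $g$ has Fréchet derivative zero at the origin. Thus $\lambda^-\equiv0$ and $0\in\partial_{CR}g(0)$. For $t\in E$, however, $K(te)=K$ and $d^+(te)\ge1$. So $\lambda^+\ge1$ on $K$, and $\partial^N_{CR}g(0)=\partial^N_{GP}g(0)$.

We turn to changes of scale. Call $g$ *exact* if

$$\partial_{CR}g(x)=\partial_{GP}g(x)\cup\{0\}$$

at every $x\in O$ that is not a local maximizer. At these points (1) then holds for every unit, even without the closure.

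**Proposition 2** *Let $g:O\to\mathbb R$ be lower semicontinuous and quasiconcave, and let $Z$ be dense in $O$. If, for all $y,z\in Z$, the function $t\mapsto g(y+t(z-y))$ has derivative zero almost everywhere on $[0,1]$, then $g$ is exact.*

**Proof.** Suppose that $x$ is not a local maximizer, and choose $e$ with $x+e\in P(x)$. Since $x$ lies in the closure of the open convex set $P(x)$, we have $x+se\in P(x)$ for all $s\in(0,1]$.

Theorem 1 gives the inclusion $\subseteq$. For the converse, it suffices to show that $g^\circ(x;v)<\gamma<\infty$ implies both $\gamma\ge0$ and $\langle\xi,v\rangle\le0$ for all $\xi\in K$. Indeed, $g^\circ(x;\cdot)$ then dominates $r\xi$ for all $r\ge0$, and Lemma 4 applies.

Fix such $v$ and $\gamma$, together with $\xi\in K$ and $\varepsilon>0$. Put $v'=v-\varepsilon e$. Choose $U=U(W,\delta)$ and $\tau\in(0,1/\varepsilon]$ so that

$$y+tv'\in x+V_0\quad\text{and}\quad g(y+tv)\le g(y)+\gamma t<\beta\qquad\forall y\in U,\ \forall t\in(0,\tau].$$

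Let $V=v'-\varepsilon V_0$. If $u=v'-\varepsilon w$ with $w\in V_0$, then $y+tu\in x+V_0+V_0$ and $y+tu+t\varepsilon(e+w)=y+tv$. Hence (2) gives

$$g(y+tu)\le g(y)+\gamma t\qquad\forall y\in U,\ \forall u\in V,\ \forall t\in(0,\tau].\tag{10}$$

Choose a real $a<\langle\xi,v'\rangle$, with $a>0$ if $\langle\xi,v'\rangle>0$. Fix a sufficiently small $t\in(0,\tau]$ with $|\gamma|t<\delta$. The points $z=x+tae$ and $y=z-tv'$ then satisfy

$$[y,z]\subseteq W,\qquad\frac{z-y}t\in V,\qquad\langle\xi,y-x\rangle<0,\qquad z\in P(x)\ \text{ if }\langle\xi,v'\rangle>0.$$

These conditions define an open set of pairs $(y,z)$. We may therefore replace $y$ and $z$ by points of $Z$ that satisfy them.

Put $u=(z-y)/t$ and $h(s)=g(y+su)$ for $s\in[0,t]$. Since $\langle\xi,y-x\rangle<0$, we have $h(0)\le g(x)$, so $y\in U$. By (10), $h<g(x)+\delta$, so $[y,z]\subseteq U$. By (10) again, $h(s)-\gamma s$ is nonincreasing. Its derivative is $-\gamma$ almost everywhere, and therefore $\gamma\ge0$.

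The increment of a nonincreasing function is at most the integral of its derivative. Thus $h(t)-\gamma t-h(0)\le-\gamma t$, that is, $g(z)\le g(y)\le g(x)$. So $z\notin P(x)$, which forces $\langle\xi,v'\rangle\le0$. Letting $\varepsilon\downarrow0$ gives $\langle\xi,v\rangle\le0$. ■

If $\mu$ has full support, then $\varphi_\mu$ is strictly increasing and left continuous. Hence $\varphi_\mu\circ g$ is lower semicontinuous and quasiconcave, with the same local maximizers and Greenberg-Pierskalla differentials as $g$. The next theorem identifies the measures that work for every $g$. One example is $\sum_n2^{-n}\delta_{q_n}$, where $(q_n)$ enumerates the rationals.

**Theorem 3** *Let $\mu$ be a finite Borel measure on $\mathbb R$ with full support.*

1. *If $\mu$ is purely atomic, then $\varphi_\mu\circ g$ is exact for all $X$ and $O$ and every lower semicontinuous and quasiconcave $g:O\to\mathbb R$.*
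2. *Otherwise, there is a lower semicontinuous and strictly increasing $g$ on an open interval around $0$ such that $\partial_{CR}(\varphi_\mu\circ g)(0)=\emptyset$.*

**Proof.** 1. By Lemma 2, $\varphi_\mu\circ g$ satisfies the hypothesis of Proposition 2 with $Z=O$.

2. Let $\nu$ be the nonatomic part of $\mu$ and let $b>0$ be its mass. For $r\in(0,b)$, put $Q(r)=\min\{s:\varphi_\nu(s)=r\}$. This function is strictly increasing and left continuous. Define $g(t)=Q(b/2+t^{1/3})$ for $|t|<(b/2)^3$, and let $F=\varphi_\mu\circ g$. For $t<t'$,

$$F(t')-F(t)\ge\nu([g(t),g(t')))=(t')^{1/3}-t^{1/3}.$$

Hence $F^\circ(0;-1)=-\infty$ and $\partial_{CR}F(0)=\emptyset$. ■

Finally, we consider continuous scales. Given a σ-algebra $\Sigma$ on $S$, let $B_0(S,\Sigma)$ and $B(S,\Sigma)$ be the spaces of simple and of bounded measurable functions, with the supnorm. In these spaces and in $L^\infty(S,\Sigma,\mathbb P)$, where $\mathbb P$ is a probability measure, we take $e=1_S$.

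**Theorem 4**

1. *Suppose that $X$ has a dense subset of cardinality less than $\mathfrak c$. If $g:O\to\mathbb R$ is lower semicontinuous and quasiconcave, then $\varphi\circ g$ is exact for some continuous and strictly increasing $\varphi:\mathbb R\to\mathbb R$.*

2. *Let $X$ be $B_0(S,\Sigma)$, $B(S,\Sigma)$, or $L^\infty(S,\Sigma,\mathbb P)$, and suppose that it is infinite dimensional. There is a monotone, quasiconcave, and $1$-Lipschitz $g:X\to\mathbb R$, with no local maximizers and with $g(te)=t$ for all $t$, that has the following property. For every continuous and strictly increasing $\varphi:\mathbb R\to\mathbb R$, there is an $x$ with $\partial_{CR}(\varphi\circ g)(x)=\{0\}$. In particular, $\varphi\circ g$ violates (1) at $x$.*

**Proof.** 1. Let $Z$ be dense in $O$ with $|Z|<\mathfrak c$. For $p\in(0,1)$, let $\mu_p$ be the law of $k+\sum_{n\ge1}2^{-n}b_n$. Here all the random variables are independent, the $b_n$ are Bernoulli with parameter $p$, and $k$ is integer valued and takes every integer with positive probability.

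Each $\mu_p$ is nonatomic and has full support. By the strong law of large numbers, it is concentrated on the Borel set $E_p$ of reals whose fractional part has the binary digit $1$ with frequency $p$. The sets $E_p$ are pairwise disjoint.

For $y,z\in Z$, let $h_{y,z}(t)=g(y+t(z-y))$. The sets $h_{y,z}^{-1}(E_p)$ are disjoint Borel subsets of $[0,1]$, so only countably many have positive measure. As $(y,z)$ varies, this excludes at most $\max\{|Z|,\aleph_0\}<\mathfrak c$ values of $p$. For any remaining $p$, Lemma 2 and Proposition 2 show that $\varphi=\varphi_{\mu_p}$ works.

2. *A family of functionals.* Since $X$ is infinite dimensional, there is a sequence of disjoint nonempty sets $S_n\in\Sigma$, of positive probability in the case of $L^\infty$. Let $\pi_n(y)$ be the value of $y$ at a fixed point of $S_n$ or, in the case of $L^\infty$, its average over $S_n$.

Let $H$ be the set of strictly increasing $1$-Lipschitz functions $h:\mathbb R\to\mathbb R$ with $h(-1)=0$ and $h(t)\ge t$ for all $t$. Since $|H|=\mathfrak c$, there are infinite sets $I_h\subseteq\mathbb N$, $h\in H$, with pairwise finite intersections. (Identify $\mathbb N$ with $\mathbb Q$ and take sequences converging to distinct irrationals.)

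Let $\langle\xi_h,y\rangle$ be the limit of $\pi_n(y)$ along a free ultrafilter containing $I_h$, and let $u_h$ be the indicator of $\bigcup_{n\in I_h}S_n$. Then $\xi_h$ is a positive linear functional, and

$$\langle\xi_h,e\rangle=\langle\xi_h,u_h\rangle=1,\qquad\langle\xi_k,u_h\rangle=0\quad\forall k\in H\setminus\{h\}.$$

*The function $g$.* Define

$$f(y)=\inf_{h\ne k}\frac{\langle\xi_h,y\rangle+\langle\xi_k,y\rangle}2,\qquad g(y)=\min\left\{f(y),\ \inf_{h\in H}h(\langle\xi_h,y\rangle)\right\}.$$

Thus $g$ is an infimum of monotone, quasiconcave, and $1$-Lipschitz functions, each bounded below by $-\|y\|$. It is therefore finite and has these three properties. Also, $g(te)=t$.

Given $y$, at most one $h$ satisfies $\langle\xi_h,y\rangle<f(y)$. Call it $h_0$, choosing $h_0$ arbitrarily if there is none. For $h\ne h_0$, we have $h(\langle\xi_h,y\rangle+t)\ge f(y)+t$. Hence

$$g(y+te)=\min\{f(y)+t,\ h_0(\langle\xi_{h_0},y\rangle+t)\}.$$

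This is strictly increasing in $t$. So $g$ has no local maximizers, and $e$ is a unit at every point.

*The point $x$.* Given $\varphi$, put $\chi(s)=s+\varphi(s)-\varphi(0)$. This is an increasing homeomorphism of $\mathbb R$ that fixes $0$, and both $\chi^{-1}$ and $\varphi\circ\chi^{-1}$ are $1$-Lipschitz. Define

$$h(t)=\chi^{-1}\left((t+1)^3/3\right)\qquad\forall t\in[-2,0],$$

and extend $h$ continuously with slope $1$ outside this interval. Then $h$ is strictly increasing and $1$-Lipschitz, $h(-1)=0$, and $h(t)-t\ge h(0)>0$. So $h\in H$.

Let $x=3e-4u_h$. Then $\langle\xi_h,x\rangle=-1$, $\langle\xi_k,x\rangle=3$ for $k\ne h$, and $f(x)=1$. It follows that $g(y)=h(\langle\xi_h,y\rangle)$ whenever $\|y-x\|<1/2$. For $0<r<1/2$, the function $\varphi\circ g$ is therefore $r^2$-Lipschitz on the ball of radius $r$ around $x$.

Thus $(\varphi\circ g)^\circ(x;\cdot)=0$, and Lemma 4 gives $\partial_{CR}(\varphi\circ g)(x)=\{0\}$. The right side of (1) is then empty, while the left side is nonempty by Lemma 3. ■

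**Remark 2** The space $B_0(\mathbb N,2^{\mathbb N})$ has cardinality $\mathfrak c$, so the bound in point 1 cannot be raised. In point 2, any continuous $F$ that represents the same preference as $g$ equals $\varphi\circ g$, where $\varphi(t)=F(te)$ is continuous and strictly increasing. So no continuous representation of that preference satisfies (1) everywhere.

## 4 Appendix

**Proof of Lemma 1.** Only the inequality $\le$ needs proof. The set

$$E=\{(\eta,s)\in K\times\mathbb R:f(\eta)\le s\le\sup f\}$$

is compact, and so is $C=\overline{\mathrm{co}}\,E\subseteq K\times[\inf f,\sup f]$. Since $\xi$ is extreme in $K$, the lowest point of $C$ above $\xi$ is extreme in $C$. By Milman's theorem it lies in $E$, so it is $(\xi,f(\xi))$.

Let $t<f(\xi)$. Then $(\xi,t)\notin C$, so there are $u\in X$ and $\alpha,\gamma\in\mathbb R$ with

$$\langle\xi,u\rangle+\gamma t<\alpha<\langle\eta,u\rangle+\gamma f(\eta)\qquad\forall\eta\in K.$$

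Taking $\eta=\xi$ shows that $\gamma>0$. The vector $v=(\alpha e-u)/\gamma$ satisfies $\langle\cdot,v\rangle\le f$ on $K$ and $\langle\xi,v\rangle>t$. ■

**Proof of Lemma 2.** By quasiconcavity, there is $t_0\in[0,1]$ such that $h$ is nondecreasing on $(0,t_0)$ and nonincreasing on $(t_0,1)$. By reflection, it suffices to consider an interval $(a,b)$ on which $h$ is nondecreasing.

Put $l(q)=\inf\{t\in(a,b):h(t)>q\}$, with $l(q)=b$ if the set is empty. The function $l$ is nondecreasing. Let $\nu=\mu\circ l^{-1}$. For $t\in(a,b)$, the inequality $l(q)<t$ implies $q<h(t)$, which in turn implies $l(q)\le t$. Hence

$$\nu([a,t))\le\varphi_\mu(h(t))\le\nu([a,t]).\tag{11}$$

If $l(q)\in(a,b)$ is a continuity point of $h$, then $h(l(q))=q$. So $l(E)$ is contained in the union of $h^{-1}(E)$ and a countable set. Under either hypothesis, $l(E)$ is Lebesgue null, and so $\nu$ is singular. Consequently, $\nu([t-r,t+r])/r\to0$ as $r\downarrow0$ for almost every $t$ [18, Chapter 7]. By (11), $(\varphi_\mu\circ h)'(t)=0$ at every such $t\in(a,b)$. ■

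**Proof of Lemma 3.** 1. For $y\in U_0$, the choice of $V_0$ gives $e+V_0\subseteq T(y)$. A nonzero linear functional that is nonnegative on an open set is strictly positive there. Therefore

$$K(y)=\{\eta\in X^*:\langle\eta,e\rangle=1\text{ and }\eta\ge0\text{ on }T(y)\}.$$

This set is closed and convex. It is contained in $L=\{\eta\in X^*:|\eta|\le1\text{ on }V_0\}$, which is compact by the Banach-Alaoglu theorem.

Let $u\notin T(y)$. Separating $u$ from the open convex cone $T(y)$ gives a nonzero $\eta\in X^*$ with $\eta\ge0$ on $T(y)$ and $\langle\eta,u\rangle\le0$. Then $\langle\eta,e\rangle>0$, so we may take $\eta\in K(y)$. This proves the description of $T(y)$. The choice $u=0$ shows that $K(y)\ne\emptyset$.

2. Eventually $\eta_i\in L$, so we may assume that $\eta_i\to\xi$, with $\langle\xi,e\rangle=1$. Let $z\in P(x)$. Since $g$ is lower semicontinuous and $g(y_i)\to g(x)$, eventually $z+y_i-x\in P(y_i)$. Then $\langle\eta_i,z-x\rangle>0$. Hence $\xi\ge0$ on $T(x)$, and $\xi\in K$. ■

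**Proof of Lemma 4.** 1. Clearly $g^\uparrow\le g^\circ$. Fix $v\in X$ and $\varepsilon>0$, and put $V=v+\varepsilon V_0$. Let $y\in U_0$, and let $t>0$ be so small that $t\varepsilon\le1$ and $t(v-\varepsilon e)\in V_0$. Applying (2) at $z=y+t(v-\varepsilon e)$ gives

$$\inf_{v'\in V}\frac{g(y+tv')-g(y)}t\ge\min\left\{\frac{g(y+t(v-\varepsilon e))-g(y)}t,\ \frac{\beta-g(y)}t\right\}.$$

The last quotient tends to $\infty$ as $y\to_gx$ and $t\downarrow0$. Hence $g^\uparrow(x;v)\ge g^\circ(x;v-\varepsilon e)$. Letting $\varepsilon\downarrow0$, we see that $g^\uparrow(x;\cdot)$ and $g^\circ(x;\cdot)$ dominate the same linear functionals.

2. Suppose that $Dg(\cdot;v)<\gamma<\infty$ on $U=U(W,\delta)$. Choose an open neighborhood $W'$ of $x$ and $\tau>0$ with $W'+[0,\tau]v\subseteq W$ and $|\gamma|\tau<\delta/2$. Let $y\in U(W',\delta/2)$ and $t\in(0,\tau]$. The set

$$\{s\in[0,t]:g(y+sv)\le g(y)+\gamma s\}$$

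contains $0$ and is closed by lower semicontinuity. Let $s^*$ be its maximum. Then $y+s^*v\in U$. If $s^*<t$, the inequality $Dg(y+s^*v;v)<\gamma$ produces a larger element of the set. So $s^*=t$, and $g^\circ(x;v)\le\gamma$.

3. Let $\varepsilon>0$. As $y\to_gx$ and $t\downarrow0$, eventually $g(y+tv)\le g(y)+(\gamma+\varepsilon)t$. Thus $y+tv$ eventually lies in any given $g$-neighborhood. Therefore, eventually,

$$g(y+tv+tw)\le g(y+tv)+(\gamma'+\varepsilon)t\le g(y)+(\gamma+\gamma'+2\varepsilon)t.$$

Letting $\varepsilon\downarrow0$ completes the proof. ■
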